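# Feedback in Online Multiple Kernel Learning: A Sharp Threshold and a Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for online multiple kernel learning attach a base learner to each of $m$ kernels and let a master combine their reports. We ask how often the master must talk back. Suppose that the data are separated with margin $1/R$ by a convex combination of the kernels, that each round's reports contain at most $K$ classifier outputs and $K$ bits, and that the parties synchronize at most $r$ times. If $R^2<r+2$, one output per kernel gives a finite mistake bound. If $R^2>r+2$, then for every $K$ some pool of linear kernels forces linearly many mistakes. When $(r+1)\min\{m,r+1\}$ is at most a small constant times $R^2$, the least $K$ that permits an asymptotic mistake rate $\varepsilon\le0.49$ is $\Theta\big(R^2(m+r)(r+1)^{-2}\ln(1/\varepsilon)\big)$. The lower bounds allow arbitrary base learners that see every label, and an arbitrary master.

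**Keywords:** Online learning, Kernels, Mistake bounds, Lower bounds

## 1 Introduction

Jin, Hoi and Yang [14] introduced *Online Multiple Kernel Learning* (OMKL) and gave two kinds of deterministic algorithms. In their Algorithms 1 and 2, each kernel runs a Perceptron on its own mistakes, and Hedge combines the results. These algorithms compete with the best single kernel. In their Algorithm 5, the kernel classifiers are updated on the mistakes of the combined classifier. This algorithm competes with the best convex combination of kernels, and makes $O(R^2\ln m)$ mistakes at margin $1/R$.

The second update rule is presented in [14] as a gain in efficiency. It also introduces *feedback*, since what one kernel learns now depends on the others. Could better base learners, or a better combiner, give the stronger guarantee with little or no feedback? We answer this question in a model with at most $r$ synchronizations and reports of total width $K$ per round.

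First, we locate the threshold for a finite mistake bound on separable data. For $R^2<r+2$ we give a deterministic algorithm with one output per kernel. For $R^2>r+2$ and sufficiently many kernels, no finite width suffices for all pools. In particular, independently trained base learners can compete with kernel combinations at margins above $1/\sqrt2$, and in general cannot at margins below it.

Second, we determine how much width replaces the missing feedback. If $(r+1)\min\{m,r+1\}\le cR^2$ for a small universal constant $c$, the width needed for asymptotic mistake rate $\varepsilon\le0.49$ is

$$
\Theta\left(\Big(\frac{m}{(r+1)^2}+\frac1{r+1}\Big)R^2\ln\frac1\varepsilon\right).
$$

Thus the required width falls quadratically with the number of synchronizations until that number reaches $m$, and linearly afterwards.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the threshold, Section 5 gives the trade-off, and Section 6 concludes. The theorems are proved in the Appendix.

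## 2 Related Work

Our results concern both *online kernel learning* and *learning with limited communication*.

The OMKL algorithms of [14] combine the Perceptron with Hedge [10]. Combinations of separately trained kernel predictors were developed further in [11, 20]. Group-norm regularization [15] also gives logarithmic dependence on $m$, and couples the kernels at every update. These works give upper bounds, and do not show how much coupling is necessary.

Without feedback, each kernel can send a random projection or a sign sketch of size $O(R^2\ln(1/\varepsilon))$ [1, 17]. Lower bounds of this order are known for one-way estimation problems and oblivious sketches [13]. They do not apply directly here, because our senders see unlimited labeled data and may fit their sketches to the target. Hu et al. [12] compare one-way representations with interactive ones. Dagan and Feldman [8] show that margin learning needs interaction when the *examples* are split among parties with limited communication. For split *features*, Chen et al. [6] bound the rounds needed by restricted classes of optimization methods, and [7, 16] study agents that pass on their own predictions.

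Several of our tools are borrowed. Perceptron steps on averaged examples come from statistical query learning [5], and $O(R^2)$ rounds are known to suffice when examples are split [3]. Revealing one orthogonal direction per phase is classical [19]. We also use the barrier potential of Batson, Spielman and Srivastava [4], and a Fourier calculation in the style of Diaconis and Freedman [9]. To our knowledge, the threshold and the joint dependence on $m$, $r$ and $K$ are new.

## 3 Online Multiple Kernel Learning with Limited Feedback

Let $\kappa_1,\dots,\kappa_m$, with $m\ge2$, be kernels satisfying $\kappa_i(x,x)\le1$. Write $\mathcal H_i$ for their Hilbert spaces and $\phi_i(x)=\kappa_i(x,\cdot)$. For $R\ge1$, a sequence $(x_t,y_t)_{t\le T}$ with labels $\pm1$ is *$R$-separable* if there are $f_i\in\mathcal H_i$ with

$$
\sum_i\|f_i\|\le R,\qquad y_t\sum_i f_i(x_t)\ge1\quad\text{for all }t. \tag{1}
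$$

Equivalently, some convex combination of the kernels has a classifier of norm at most $R$ and zero hinge loss [2, 18]. On such sequences, Corollary 9 of [14] with $\ln(1/\beta)=1/(2R^2)$ gives at most $2R^2+8R^2\ln m$ mistakes.

A *report map of width $k$* on a Hilbert space is a map

$$
Q(z)=\big(\langle h_1,z\rangle,\dots,\langle h_k,z\rangle,\ \sigma(z)\big),
$$

where the $h_l$ are arbitrary vectors and $\sigma$ is any measurable map into $\{0,1\}^k$. A report thus consists of $k$ exact classifier outputs and $k$ arbitrary bits.

A *$(K,r)$-algorithm* consists of $m$ base learners and a master, all of whom know the pool, $R$ and $T$. Their *common information* comprises the public random seeds, the past labels, and the times and contents of past synchronizations. Round $t$ runs as follows.

1. The adversary fixes $(x_t,y_t)$. A fresh public seed is then drawn.
2. Widths $k_1,\dots,k_m\ge0$ with sum at most $K$ are chosen from the common information.
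3. Base learner $i$ chooses a report map of width $k_i$, using the common information and $\phi_i(x_1),\dots,\phi_i(x_{t-1})$. It sends the value of this map at $\phi_i(x_t)$.
4. The master predicts from the common information and all reports so far. Then $y_t$ is announced to everyone.
5. The master may call a *synchronization*, in which all parties share everything they know. It may do so at most $r$ times in total.

Computation and memory are unrestricted. Algorithms 1 and 2 of [14] are $(m,0)$-algorithms. Their Algorithm 5 has $K=m$ and synchronizes after every mistake.

We use the following notation.

- $M$ is the number of mistakes. The letters $c,C,c_0,c_1$ denote positive universal constants, and $c,C$ may change from line to line.
- The optimal mistake rate is
$$
\mathcal E(m,R,K,r)=\sup_{\text{pools}}\ \limsup_{T\to\infty}\ \inf_{(K,r)\text{-algorithms}}\ \sup_{\text{adversaries}}\frac{\mathrm E[M]}T,
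$$
where the adversary must produce an $R$-separable sequence.
- The trade-off is expressed through
$$
\Lambda=\frac{(r+1)\min\{m,r+1\}}{R^2},\qquad s=\sqrt{\frac{K\Lambda}{m}}.
$$

Our upper bounds hold against adaptive adversaries. Our lower bounds use oblivious adversaries and linear kernels on disjoint sets of coordinates.

## 4 The Threshold for a Finite Mistake Bound

### 4.1 A Deterministic Algorithm

Algorithm 1 updates the combination weights after every mistake, which needs no feedback, and updates the kernel classifiers in batches. The first classifier update is free, because every base learner can make it on the first example without being told. For $J=r+2>R^2$, set

$$
G=\frac JR,\qquad n=1+\left\lfloor\frac{8JR^2\ln m}{(J-R^2)^2}\right\rfloor,\qquad \eta=\frac1G\sqrt{\frac{2\ln m}{Jn}}.
$$

> **Algorithm 1.** Batched feedback
>
> 1. Predict arbitrarily in round 1. Set $F_i=y_1\phi_i(x_1)$ and $w_i=1$.
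> 2. In each later round, base learner $i$ reports $F_i(x_t)$, and the master predicts $\operatorname{sign}\sum_iw_iF_i(x_t)$.
> 3. After a mistake, multiply each $w_i$ by $\exp(\eta y_tF_i(x_t))$ and add $t$ to the current batch.
> 4. When the batch has $n$ members, synchronize, add $\frac1n\sum_{t\in\text{batch}}y_t\phi_i(x_t)$ to each $F_i$, and empty the batch.

**Theorem 1** *If $R^2<r+2$, then on every $R$-separable sequence Algorithm 1 synchronizes at most $r$ times and makes at most $(r+1)n$ mistakes.*

**Remark** With $r+2=\lceil2R^2\rceil$, the bound is at most $2R^2(1+16\ln m)$. This matches the order of the bound in [14], while the number of synchronizations no longer depends on $m$.

### 4.2 A Matching Lower Bound

The obstacle to a lower bound is that base learners see labels and may discover the target on their own. We construct separable data on which the labeled examples seen by any one kernel have a law that does not depend on the target.

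**Theorem 2** *If $R^2>r+1+\left(\frac{m+1}{m-1}\right)^2$, then $\mathcal E(m,R,K,r)>0$ for every finite $K$.*

The last term tends to $1$ as $m$ grows, so the two theorems meet.

**Corollary 3** *If $R^2<r+2$, every pool admits an $(m,r)$-algorithm with a finite mistake bound on $R$-separable sequences. If $R^2>r+2$, there is an $m$ such that $\mathcal E(m,R,K,r)>0$ for every finite $K$.*

**Remark** Two kernels suffice once $R^2>r+10$. The dimension of the hard pool grows with $K$. This is unavoidable, since wide enough reports can carry the entire feature vector.

## 5 Mistake Rates with Less Feedback

### 5.1 A Lower Bound

The rate in Theorem 2 can be very small. With fewer synchronizations we obtain a quantitative bound.

**Theorem 4** *If $\Lambda\le c_0$ and $K\ge m$, then*

$$
\mathcal E(m,R,K,r)\ \ge\ \max\left\{\tfrac12-Cs^{2/5},\ c\,e^{-Cs^2}\right\}.
$$

**Remark** For $r=0$ and $K=m$ we have $s=1/R$. Hence any rule for combining one independently trained classifier per kernel has worst-case error $1/2-O(R^{-2/5})$, even with two kernels. For $r=0$ the proofs of Theorems 2 and 4 need only one phase, so these bounds also hold for i.i.d. data from an unknown distribution.

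### 5.2 A Stochastic Algorithm

In the matching algorithm, base learner $i$ reports the output of a classifier $F_i$ fixed at the last synchronization, together with a sign sketch of the instance. The master learns a correction to the $F_i$ and evaluates it from the sketches. Each synchronization updates the $F_i$ and redistributes the width.

The master trains on occasional examples, which the base learners transmit one bit at a time. Algorithm 2 describes this training. Its inputs $z=(z_1,\dots,z_m)$ are rounded versions of $(y\phi_i(x))_{i\le m}$. The transmission and the sketches are specified in the Appendix. Set

$$
D=\frac{13R\sqrt{m+r+1}}{r+1},\qquad B^2=mr^2D^4+D^2,\qquad n=\lceil B^2\rceil.
$$

> **Algorithm 2.** Training the master
>
> Initialize $F_i=0$ and $\gamma_i=m$. Repeat the following epoch.
>
> 1. Set $a_i=\frac1{\gamma_i}-\frac1{\gamma_i+1}$ and $q_i=\frac12\Big(\frac1{\gamma_i}+\frac{a_i}{\sum_la_l}\Big)$. Give kernel $i$ the width $k_i=\lceil Kq_i/2\rceil$.
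> 2. Define $\psi(z)=\big(D^2\langle F_i,z_i\rangle,\ D\sqrt{q_i}\,z_i\big)_{i\le m}$ and set $w=0$.
> 3. For each input $z$ with $\langle w,\psi(z)\rangle\le1$, add $\psi(z)/(3n)$ to $w$. Stop after $n$ updates, and let $\bar z$ be the mean of the inputs that caused them.
> 4. Set $\ell_i=D^2\|\bar z_i\|^2/36$. Update $F_i\leftarrow F_i+\bar z_i$ and $\gamma_i\leftarrow\gamma_i+1-\ell_i$. Synchronize.

**Theorem 5** *For every pool, every $r\ge0$ and every $K\ge2m$, there is a $(K,r)$-algorithm that on $R$-separable sequences satisfies*

$$
\mathrm E[M]\le Te^{-cs^2}+O(T^{2/3}\ln T),
$$

*where the constant in the last term depends only on $m$, $R$ and $r$.*

**Corollary 6** *If $\Lambda\le c_1$ and $0<\varepsilon\le0.49$, the least $K$ with $\mathcal E(m,R,K,r)\le\varepsilon$ is, up to universal constant factors,*

$$
\frac{R^2(m+r)}{(r+1)^2}\ln\frac1\varepsilon.
$$

*Proof.* Since $m/\Lambda=R^2\max\{m,r+1\}/(r+1)^2$, the upper bound follows from Theorem 5. Conversely, suppose that width $K$ attains rate $\varepsilon$. Then so does $K'=\max\{K,2m\}$. Apply Theorem 4 to $K'$. Its first bound gives $K'\Lambda/m\ge c$, and the two bounds together give $K'\Lambda/m\ge c\ln(1/\varepsilon)$. For small $c_1$ this forces $K'>2m$, so $K'=K$. ∎

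For $r=0$, Corollary 6 shows that training the base learners saves only a constant factor in worst-case width over random projections that ignore the labels.

## 6 Conclusions

With reports of bounded width, the feedback used in [14] to compete with kernel combinations is necessary. On separable data it can be reduced to about $R^2$ synchronizations, whatever the number of kernels, and in the worst case no further. For $\Lambda$ below a small constant, we determined the width that compensates for missing feedback up to constant factors. We have not settled the boundary case $R^2=r+2$, or the optimal rate between the range of Corollary 6 and the threshold.

## Appendix

The *overlap* of two measures is the mass of their minimum. For a uniform binary label, the Bayes error is half the overlap of the two conditional laws of the observation. Revealing more can only reduce it. In the lemmas below we may therefore assume that the linear part of a report map of width at most $k$ on $\mathbb R^d$ is an orthogonal projection $P$ of rank exactly $k$.

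### Proof of Theorem 1

We show by induction that $\max_i\|F_i\|<G$ after $j$ batches, for $0\le j\le r+1$. This holds for $j=0$ because $G>\sqrt J>1$.

Let $\Gamma_i$ be the sum of $y_tF_i(x_t)$ over the first $j$ batches, with $F_i$ taken at time $t$. By induction each term lies in $[-G,G]$. On a mistake, the $w$-weighted mean of these terms is nonpositive. Hoeffding's lemma then shows that $\sum_iw_i$ grows by a factor of at most $e^{\eta^2G^2/2}$. Hence

$$
\Gamma_i\le\frac{\ln m}\eta+\frac{\eta G^2Jn}2=G\sqrt{2Jn\ln m}.
$$

Expanding the square at each batch update gives

$$
\|F_i\|^2\le1+j+\frac{2\Gamma_i}n\le J+G\sqrt{\frac{8J\ln m}n}<G^2,
$$

where the last step is the choice of $n$. This completes the induction.

If batch $r+1$ were completed, (1) would give $J\le\sum_i\langle f_i,F_i\rangle<RG=J$. So at most $r$ batches are completed, and there are at most $(r+1)n-1$ mistakes after round 1. ∎

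### A Reduction for the Lower Bounds

Both adversaries use $L$ phases of $\lfloor T/L\rfloor$ rounds. Leftover rounds repeat the last example and are ignored. Each phase begins with an independent draw of a *secret*, and its examples are i.i.d. given the secret.

The master can convey information by declining to synchronize, so we avoid conditioning on that event. Let $Q_t=(Q_{t,i})_{i\le m}$ be the report maps that *would* be used in round $t$ if no synchronization had occurred since the start of its phase. Let $e_t$ be the Bayes error for predicting the label of a fresh example from its reports under $Q_t$, given $Q_t$ and the secret.

**Lemma 7** *If $\varepsilon>0$ and $\mathrm E\min\{e_t,\varepsilon\}\ge\mu$ for every $t$ and every $(K,r)$-algorithm, then $\mathcal E\ge\mu-\varepsilon r/L$.*

*Proof.* Condition on the past, the current seed and the secret. If the phase has had no synchronization so far, the probability of a mistake is at least $e_t$. At most $r$ phases contain a synchronization, so

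$$
\mathrm E[M]\ge\sum_t\mathrm E\min\{e_t,\varepsilon\}-r\lfloor T/L\rfloor\varepsilon.
$$

Divide by $T$ and let $T\to\infty$. ∎

### Proof of Theorem 2

For $b>1$ and $v\in S^{d-1}$, define the cap $A_v=\{g\in S^{d-1}:b\langle v,g\rangle\ge1\}$. We first show that a report cannot perfectly distinguish most pairs of opposite caps.

**Lemma 8** *For all $K\ge1$, $b>1$ and $\zeta>0$, there are $d$ and $\omega>0$ with the following property. For every report map $Q$ of width at most $K$ on $\mathbb R^d$, with probability at least $1-\zeta$ over uniform $v$, the images under $Q$ of the uniform laws on $A_v$ and $A_{-v}$ have overlap at least $\omega$.*

*Proof.* Define $\tau>0$ by $36\tau^2=2-2/b$, so that $A_v$ consists of the unit vectors within distance $6\tau$ of $v$. Let $\Sigma$ be the unit sphere of $\ker P$ with its uniform probability measure, and let $\nu$ be the measure of a ball of radius $\tau$ in $\Sigma$. For a unit vector $g$, put $\hat g=(g-Pg)/\|g-Pg\|$. Then $\|g-\hat g\|\le2\|Pg\|$. For uniform $g$, the point $\hat g$ is uniform on $\Sigma$ and independent of $Pg$.

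Fix $z=Pg$. The bits of $Q$ now color $\Sigma$ with $2^K$ colors. Let $C_a$ be the set of centers of balls of radius $\tau$ in which color $a$ has measure at least $2^{-K}\nu$. These sets cover $\Sigma$. Call $p$ *good for $z$* if, for some $a$, we have $p\in C_a$ and $\operatorname{dist}(-p,C_a)\le\tau$.

Every other point lies in some set $B_a=\{p\in C_a:\operatorname{dist}(-p,C_a)>\tau\}$. Lévy's concentration inequality states that, of two subsets of $\Sigma$ at distance at least $\tau$, the smaller has measure at most $Ce^{-c(d-K)\tau^2}$. Applying it to $-B_a$ and $C_a$ shows that the points that are not good have measure at most $2^KCe^{-c(d-K)\tau^2}$.

Take $g$ and $v$ independent and uniform. Since $\mathrm E\|Pg\|^2=K/d$, the event

$$
\|Pg\|\le\tau,\qquad\|Pv\|\le\tau,\qquad\hat v\text{ is good for }Pg
$$

has probability at least $1-\zeta/2$ once $d$ is large, uniformly in $Q$. By Markov's inequality, for a set of $v$ of measure at least $1-\zeta$, this event has conditional probability at least $1/2$.

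Fix such a $v$, and a value $z=Pg$ for which the event holds. One color has measure at least $2^{-K}\nu$ within distance $2\tau$ of $\hat v$, and also within distance $2\tau$ of $-\hat v$. The corresponding points of the fiber $\{Pg=z\}$ lie in $A_v$ and $A_{-v}$, respectively. Integrating over $z$, the two measures $\Pr(Q(g)\in\cdot\,,\ g\in A_{\pm v})$ have overlap at least $\omega=2^{-K-1}\nu$. Normalizing them only increases the overlap. ∎

**The construction.** Let $L=r+1$. By the hypothesis of the theorem, we can choose $b>1$ such that $a=(m+b)/(m-1)$ satisfies $a^2+Lb^2\le R^2$. Take $d$ and $\omega$ from Lemma 8 with $\zeta=1/(2mL)$, and let $\alpha$ be the measure of $A_v$.

An instance is $x=(x^1,\dots,x^m)$, with each $x^i$ in the unit ball of $\mathbb Re_0\oplus(\mathbb R^d)^L$. The kernel $\kappa_i$ is the linear kernel on $x^i$. The secret of phase $j$ is a uniform unit vector $v=v_j$ in the $j$th copy of $\mathbb R^d$, and all spheres and caps in that phase lie in this copy. To draw an example, choose $y$ uniformly and then use one of the following cases.

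- **(a)** With probability $\alpha/m$, draw all the $yx^i$ independently and uniformly from $A_v$.
- **(b)** For each $i$, with probability $(1-\alpha)/m$, draw $yx^i$ uniformly from $S^{d-1}\setminus A_v$, and set $x^l=ye_0$ for $l\ne i$.
- **(c)** With the remaining probability, set every $x^i=ye_0$.

Take $f_i=(ae_0+b\sum_jv_j)/m$ for all $i$. Then $\sum_i\|f_i\|\le R$. The margins in the three cases are at least $1$, $((m-1)a-b)/m=1$, and $a\ge1$. So (1) holds.

**The error.** For each $i$, with probability $1/m$ the vector $x^i$ is uniform on the sphere and independent of $y$. Otherwise it equals $ye_0$. Thus the law of $(x^i,y)$ does not depend on $v$, and each individual map $Q_{t,i}$ is independent of $v$.

Apply Lemma 8 to each $i$ and take a union bound, which needs no joint independence. With probability at least $1-1/(2L)$, all $m$ overlaps are at least $\omega$. In case (a) the reports are independent given $y$, $v$ and $Q_t$, and the overlap of product measures is at least the product of the overlaps. So, with the same probability,

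$$
e_t\ge\varepsilon:=\frac{\alpha\omega^m}{2m}.
$$

Lemma 7 gives $\mathcal E\ge\varepsilon\big(1-\frac1{2L}-\frac rL\big)=\frac\varepsilon{2L}>0$. ∎

### Proof of Theorem 4

Let $Q$ have width at most $k$, where $k\ge1$ and $d\ge10k$. Let $g$ be uniform on $S^{d-1}$, and let $g'$ be a conditionally independent copy of $g$ given $Q(g)$. Write $\delta=\|g-g'\|$.

**Lemma 9** $\mathrm E\,\delta^{-4}\le2$.

*Proof.* Let $g''$ be a conditionally independent copy of $g$ given only $Pg$. Fix a fiber of $P$, with uniform probability measure $\mu$, and let $W_a$ be its color classes of positive measure. For any function $H\ge0$,

$$
\mathrm E[H(\delta)\mid Pg]=\sum_a\frac1{\mu(W_a)}\int_{W_a}\!\int_{W_a}H(\|p-p'\|)\,d\mu\,d\mu\le2^k\,\mathrm E[H(\|g-g''\|)\mid Pg].
$$

The inequality extends the inner integral to the whole fiber, where by symmetry it does not depend on the outer variable.

We have $\|g-g''\|^2=4XY$ with independent

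$$
X\sim\operatorname{Beta}\left(\tfrac{d-k}2,\tfrac k2\right),\qquad Y\sim\operatorname{Beta}\left(\tfrac{d-k-1}2,\tfrac{d-k-1}2\right).
$$

For $u>2k$, the moment of order $-2k$ of $\operatorname{Beta}(u,u')$ is $\prod_{l=1}^{2k}\big(1+\frac{u'}{u-l}\big)$. Each factor is at most $6/5$ for $X$ and at most $3$ for $Y$. Thus $\mathrm E(4XY)^{-2k}\le1$, and $\mathrm E\,\delta^{-4k}\le2^k$. Jensen's inequality finishes the proof. ∎

Let $y$ be a uniform sign and $U$ be uniform on $[1,65]$, with $g,y,U$ independent. For $b>0$ and a unit vector $v$, let $e(Q,v)$ be the Bayes error for predicting $y$ from $\big(Q(g),\ b\langle v,g\rangle+yU\big)$.

**Lemma 10** *Let $v$ be uniform on $S^{d-1}$.*

1. *We have $\mathrm E_v\,e(Q,v)\ge\frac12-C\sqrt d/b$.*
2. *If $b\ge128$ and $d\ge4b^2+1$, then $e(Q,v)\ge ce^{-Cd/b^2}$ with probability at least $1/4$.*

*Proof.* Let $p_\pm$ be the conditional densities of $b\langle v,g\rangle\pm U$ given $Q(g)$. Then

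$$
e(Q,v)=\tfrac12\mathrm E\!\int\min\{p_+,p_-\}=\tfrac12-\tfrac14\mathrm E\!\int|p_+-p_-|. \tag{2}
$$

*Part 1.* Let $V(u)=\int|f'|$, where $f$ is the conditional density of $\langle u,g\rangle$ given $Q(g)$. Set $V(u)=\infty$ if there is no absolutely continuous density. Since $\mathrm E[2U]=66$, we have $\int|p_+-p_-|\le66V(v)/b$. It therefore suffices to prove $\mathrm EV(v)\le C\sqrt d$.

Let $Z$ be an independent standard Gaussian vector, and let $\chi$ be the characteristic function of $\langle Z,g\rangle$ given $Z$ and $Q(g)$. Integrating over $Z$ first gives

$$
\mathrm E|\chi(\xi)|^2=\mathrm Ee^{-\xi^2\delta^2/2},
$$

$$
\mathrm E|\chi'(\xi)|^2=\mathrm E\Big[\big(\langle g,g'\rangle-\xi^2\langle g,g-g'\rangle\langle g',g-g'\rangle\big)e^{-\xi^2\delta^2/2}\Big]\le\mathrm E\Big[(1+\xi^2\delta^2)e^{-\xi^2\delta^2/2}\Big].
$$

Put $\mathcal J=\int\big((1+\xi^2)|\chi|^2+\xi^2|\chi'|^2\big)\,d\xi$. Lemma 9 yields $\mathrm E\mathcal J\le C\,\mathrm E(\delta^{-1}+\delta^{-3})\le C$. When $\mathcal J$ is finite, an absolutely continuous density $f$ exists, and Plancherel's identity gives

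$$
\int(1+z^2)f'(z)^2\,dz=\frac1{2\pi}\int\big(\xi^2|\chi|^2+|\chi+\xi\chi'|^2\big)\,d\xi\le\frac{\mathcal J}\pi.
$$

By Cauchy–Schwarz, $V(Z)\le\sqrt{\mathcal J}$, so $\mathrm EV(Z)\le C$. Finally, $V(Z)=V(Z/\|Z\|)/\|Z\|$, the length and direction of $Z$ are independent, and $\mathrm E\|Z\|^{-1}\ge d^{-1/2}$. Hence $\mathrm EV(v)\le C\sqrt d$.

*Part 2.* Put $S=b\langle v,g\rangle$ and $S'=b\langle v,g'\rangle$. Since $p_\pm\le1$, their minimum is at least $p_+p_-$. Moreover, $\mathrm E\int p_+p_-$ is the expected value at $S-S'$ of the density of the sum of two independent copies of $U$. That density is at least $64^{-2}$ on $[3,129]$. By (2),

$$
e(Q,v)\ge c\Pr\big(S-S'\in[3,129]\mid v\big). \tag{3}
$$

Write $v=ug+\sqrt{1-u^2}\,v^\perp$. The scalar $u=S/b$ is independent of $(g,g')$. Given $(u,g,g')$, the vector $v^\perp$ is uniform on the unit sphere of $g^\perp$. Therefore

$$
S-S'=\frac{S\delta^2}2-N,\qquad\mathrm E[N^2\mid u,g,g']\le\frac{b^2}{d-1}\le\frac14,
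$$

where $N=b\sqrt{1-u^2}\langle v^\perp,g'\rangle$.

Condition on $S\in[32,64]$. Then $\delta\le1/2$ has probability at most $1/8$ by Lemma 9, and $|N|>1$ has probability at most $1/4$. Outside these two events, $S-S'\in[3,129]$. So this last event has conditional probability at least $1/2$.

The probability $\alpha=\Pr(S\in[32,64]\mid v)$ is the same for every $v$, so the conditioning leaves $v$ uniform. A variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/4$. Hence the probability in (3) is at least $\alpha/4$ for at least a quarter of all $v$. The density of $u$ is at least $c\sqrt d(1-u^2)^{d/2}$, so

$$
\alpha\ge c\sqrt d\,\frac{32}b\left(1-\frac{64^2}{b^2}\right)^{d/2}\ge ce^{-Cd/b^2}.\qquad∎
$$

**The construction.** For a positive integer $\lambda$ chosen below, put

$$
L=\lambda(r+1),\qquad k=\lceil\lambda K/m\rceil,\qquad b=\frac1{3\lambda\sqrt\Lambda},
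$$

and let $d\ge10k$. The first $m-1$ kernels are linear kernels on separate copies of $(\mathbb R^d)^L$. The last is the linear kernel on $\mathbb R$.

The secret of phase $j$ is a uniform index $I_j\in\{1,\dots,m-1\}$ and an independent uniform unit vector $v_j$ in the $j$th copy of $\mathbb R^d$. To draw an example, take $y$ and $U$ as above, draw $x^1,\dots,x^{m-1}$ independently and uniformly from the sphere of that copy, and set

$$
x^m=\frac{b\langle v_j,x^{I_j}\rangle+yU}{b+65}\in[-1,1].
$$

Let $f_i=-b\sum_{j:I_j=i}v_j$ for $i<m$, and let $f_m=b+65$. The resulting score is $yU$, so the margin is at least $1$. If $b\ge65$, Cauchy–Schwarz gives

$$
\sum_i\|f_i\|\le b\sqrt{L\min\{L,m\}}+b+65\le3b\lambda R\sqrt\Lambda=R.
$$

**The error.** The labels and the first $m-1$ views are jointly independent of the secret. So the maps $Q_{t,1},\dots,Q_{t,m-1}$ and their widths are jointly independent of it. The width of $Q_{t,I_j}$ therefore has mean at most $2K/m$, and exceeds $k$ with probability at most $2/\lambda$. The vector $v_j$ is independent of this map. Revealing $x^m$ to the master and discarding the irrelevant views shows that $e_t\ge e(Q_{t,I_j},v_j)$.

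For the exponential bound, take $\lambda=16$ and $d=\max\{10k,\lceil4b^2\rceil+1\}$. For small $c_0$ we have $b\ge128$, and $d/b^2\le C(1+s^2)$. By Lemma 10, $e_t\ge\varepsilon:=ce^{-Cs^2}$ with probability at least $\frac78\cdot\frac14$. Lemma 7 gives $\mathcal E\ge\big(\frac7{32}-\frac1{16}\big)\varepsilon$.

For the other bound, we may assume that $s$ is below a small constant, since otherwise the claim is trivial for large $C$. Take $\lambda=\lceil s^{-2/5}\rceil$ and $d=10k$. As $\sqrt\Lambda\le s$, we have $b\ge s^{-3/5}/6\ge65$. Lemma 10 and Lemma 7 with $\varepsilon=1/2$ give

$$
\mathcal E\ge\frac12-\frac1\lambda-C\lambda^{3/2}s-\frac1{2\lambda}\ge\frac12-Cs^{2/5}.\qquad∎
$$

### Proof of Theorem 5

The first lemma is a diagonal form of the barrier argument of [4].

**Lemma 11** *Suppose that $\sum_iq_i\ell_i\le1/4$ in each of the first $j$ epochs of Algorithm 2. After these epochs, all $\gamma_i$ are positive and $\sum_i1/\gamma_i\le1$. Consequently, the next $q$ is positive with sum at most $1$, and for each $i$ the values of $\ell_i$ so far sum to less than $m+j$.*

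*Proof.* The assertions about $\gamma$ hold initially. In one epoch, the hypothesis gives $\ell_i\le\gamma_i/2$ and $\sum_ia_i\ell_i\le\frac12\sum_ia_i$. Thus the new $\gamma_i$ is positive, and

$$
\frac1{\gamma_i+1-\ell_i}\le\frac1{\gamma_i+1}+\frac{2\ell_i}{(\gamma_i+1)^2}\le\frac1{\gamma_i}-a_i+2a_i\ell_i.
$$

Summing over $i$ shows that $\sum_i1/\gamma_i$ does not increase. The last assertion holds because $\gamma_i$ equals $m+j$ minus the sum of the values of $\ell_i$. ∎

**Lemma 12** *Suppose that $\sum_i\|f_i\|\le R$, and that every input satisfies $\max_i\|z_i\|\le1$ and $\sum_i\langle f_i,z_i\rangle\ge1/2$. Then Algorithm 2 keeps $\|w\|\le1$ and never completes epoch $r+1$.*

*Proof.* We argue by induction over the first $r+1$ epochs. In each of them $\|F_i\|\le r$ and $\sum_iq_i\le1$, so $\|\psi(z)\|\le B\max_i\|z_i\|$. An update increases $\|w\|^2$ by at most $\frac2{3n}+\frac{B^2}{9n^2}\le\frac1n$. Hence $\|w\|\le1$.

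At the end of the epoch $w=\psi(\bar z)/3$. This gives $|\langle F_i,\bar z_i\rangle|\le3/D^2$ and $\sum_iq_i\ell_i\le1/4$, so Lemma 11 applies and the induction continues.

If $r+1$ epochs were completed, expanding the squares would give

$$
\|F_i\|^2\le\frac{36(m+r+1)+6(r+1)}{D^2}\le\frac{42(r+1)^2}{169R^2}<\frac{(r+1)^2}{4R^2}.
$$

This contradicts $\sum_i\langle f_i,F_i\rangle\ge(r+1)/2$. ∎

**Transmitting examples.** Assume $T\ge2\max\{R,B\}$, and put $N=\lceil T^{1/3}\rceil$ and $W=\lceil T/N\rceil$. Divide time into at most $N$ blocks. Each consists of $W$ working rounds followed by $O(N\ln T)$ transmission rounds.

After the working rounds of a block, the public seed selects one of their examples $(x,y)$ uniformly. Base learner $i$ extends an orthonormal list in $\mathcal H_i$ by Gram–Schmidt, so that its span contains $\phi_i(x)$. The list has at most $N$ members. The base learner rounds the coordinates of $y\phi_i(x)$ toward zero to multiples of $1/(NT)$ and sends them, one bit per transmission round. The master predicts arbitrarily in these rounds.

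The resulting vector $z_i$ satisfies $\|z_i\|\le1$ and $\|z_i-y\phi_i(x)\|\le1/T$. The master passes $z$ to Algorithm 2, which it runs in these coordinates. By (1), Lemma 12 applies. There are thus at most $r$ synchronizations and fewer than $(r+1)n$ updates. The widths are positive, change only at synchronizations, and sum to at most $K/2+m\le K$.

**Counting rounds with small margin.** During the working rounds of a block, the function

$$
h(x)=\big\langle w,\psi(\phi_1(x),\dots,\phi_m(x))\big\rangle=\sum_i\theta_iF_i(x)+\sum_i\langle v_i,\phi_i(x)\rangle
$$

is fixed. The master knows the scalars $\theta_i$ and the vectors $v_i$. Each $v_i$ lies in the span of the current list, and $\|w\|\le1$ gives $\sum_i\|v_i\|^2/q_i\le D^2$.

Call a working round *bad* if $yh(x)<1/2$. If a bad round is selected, then $\langle w,\psi(z)\rangle\le1/2+B/T\le1$, and an update occurs. A complete block with $u$ bad rounds therefore causes an update with probability at least $u/W$. Allowing for one incomplete block, the expected number of bad rounds is at most $((r+1)n+1)W$.

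**Predicting.** In a working round, base learner $i$ computes the coordinates of the projection of $\phi_i(x)$ onto the span of its list. It pads them with zeros and appends one coordinate to obtain a unit vector $p_i\in\mathbb R^{N+1}$. Padding $v_i$ with zeros, we have $\langle v_i,p_i\rangle=\langle v_i,\phi_i(x)\rangle$.

The seed supplies independent standard Gaussian vectors $Z_{il}$ for $l\le k_i$. The base learner reports $F_i(x)$ and the bits $\sigma_{il}=\operatorname{sign}\langle Z_{il},p_i\rangle$. The master predicts the sign of

$$
\hat h=\sum_i\theta_iF_i(x)+\sqrt{\frac\pi2}\sum_i\frac1{k_i}\sum_{l=1}^{k_i}\sigma_{il}\langle Z_{il},v_i\rangle.
$$

Let $v_i^\perp$ be the component of $v_i$ orthogonal to $p_i$. The term $\sigma_{il}\langle Z_{il},v_i\rangle$ has the law of $\langle v_i,p_i\rangle|\xi_1|+\|v_i^\perp\|\xi_2$, with $\xi_1,\xi_2$ independent standard normals. Its mean is $\sqrt{2/\pi}\langle v_i,p_i\rangle$. As a $\|v_i\|$-Lipschitz function of $(\xi_1,\xi_2)$, it is sub-Gaussian with variance proxy $\|v_i\|^2$. Thus $\hat h-h(x)$ is centered and sub-Gaussian with variance proxy

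$$
\frac\pi2\sum_i\frac{\|v_i\|^2}{k_i}\le\frac{\pi D^2}K.
$$

In a working round that is not bad, the probability of a mistake is therefore at most $\exp(-K/(8\pi D^2))$. This is at most $e^{-cs^2}$, because $D^2\le338m/\Lambda$. Adding the bad rounds and the $O(N^2\ln T)$ transmission rounds proves the theorem. ∎
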